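\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,framed}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Solving separable convex optimization problems:\\ A short proof for the faster prediction-correction framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Xia and Li's faster prediction-correction framework [arXiv:2304.02465] has a primal-dual gap of order $O(1/t)$ at the last iterate and squared successive differences of order $O(1/t^2)$. We give a short, self-contained proof of both rates. The first comes from a single subgradient inequality. The second then needs only the triangle inequality: the convergence condition says that $I-M$ is nonexpansive, where $M$ is the correction matrix, so the predictors stay in a fixed ball, and the output is their running average. The proof yields an explicit pointwise constant and works with positive semidefinite matrices. As a consequence, the three algorithms of Zhang, Xia and Li keep both rates at boundary values of their parameters.
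\end{abstract}

\section{Introduction}
The prediction-correction framework of He and Yuan \cite{HY12,HY22} reduces the analysis of many splitting methods, including the alternating direction method of multipliers (ADMM), to two matrix conditions. After $t$ iterations it gives $O(1/t)$ bounds on the primal-dual gap of the averaged iterate (the ergodic sense) and on the squared difference of consecutive iterates (the pointwise sense) \cite{HY12,HY15,HY22}. Zhang, Xia and Li \cite{ZXL} modified the prediction step and obtained $O(1/t)$ for the gap of the last iterate (the non-ergodic sense) and $O(1/t^2)$ in the pointwise sense. Our aim is a simpler proof of their result, which concerns the following two problems.

\begin{example}\label{E1}
For closed proper convex functions $f_i$ on $\mathbb R^{n_i}$, matrices $A_i\in\mathbb R^{l\times n_i}$ and $b\in\mathbb R^l$, consider
\begin{equation}\label{P1}\tag{P1}
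\min_{x}\Big\{\sum_{i=1}^m f_i(x_i):\ Ax:=\sum_{i=1}^mA_ix_i=b\Big\}.
\end{equation}
With the multiplier $\lambda\in\mathbb R^l$, put
\[
u:=x,\qquad \theta(u):=\sum_{i=1}^mf_i(x_i),\qquad
w:=\begin{pmatrix}x\\ \lambda\end{pmatrix},\qquad
F(w):=\begin{pmatrix}-A^T\lambda\\ Ax-b\end{pmatrix}.
\]
\end{example}

\begin{example}\label{E2}
For closed proper convex functions $f$ on $\mathbb R^n$ and $g$ on $\mathbb R^m$, and $A\in\mathbb R^{m\times n}$, consider
\begin{equation}\label{P2}\tag{P2}
\min_x\max_y\ \{f(x)-y^TAx-g(y)\}.
\end{equation}
Here put
\[
u=w:=\begin{pmatrix}x\\ y\end{pmatrix},\qquad \theta(u):=f(x)+g(y),\qquad
F(w):=\begin{pmatrix}-A^Ty\\ Ax\end{pmatrix}.
\]
\end{example}

In both cases $\partial_w\theta(u)$ denotes the subdifferential of $w\mapsto\theta(u)$. The map $F$ is affine with a skew-symmetric linear part, so
\begin{equation}\label{skew}
(w'-w)^T(F(w')-F(w))=0\qquad\text{for all }w,w'.
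\end{equation}
Comparison points $w$ range over all points with $\theta(u)<\infty$. The primal-dual gap of $\hat w$ against $w$ is
\begin{equation}\label{gap}
\phi_w(\hat w):=\theta(\hat u)-\theta(u)-(w-\hat w)^TF(w).
\end{equation}
The function $\phi_w$ is convex and $\phi_w(w)=0$. As in \cite{ZXL}, we assume that there is a saddle point $w^*$, that is, $0\in\partial_w\theta(u^*)+F(w^*)$. This says that $w^*$ minimizes $\phi_{w^*}$, so $\phi_{w^*}\ge0$.

Non-ergodic $O(1/t)$ rates for other Lagrangian-based schemes were proved by Li and Lin \cite{LL}, Sabach and Teboulle \cite{ST}, and Zhang, Xia and Li \cite{ZXL2}; see \cite{ZSPY} for more general parameter schedules. Lu and Yang \cite{LY} simplified the ergodic analysis of ADMM and related methods. Bai and Rao \cite{BR} studied a prediction-correction framework with a relaxation step.

For the framework of \cite{ZXL}, the only proof we know is the original one. Most of its work lies in the pointwise rate \cite[Theorem 3.5]{ZXL}. There the correction step is squared and rewritten in terms of five auxiliary sequences. One summation gives an inequality coupling these sequences, and a second summation bounds the iterates. The Cauchy--Schwarz inequality then leads to a quadratic inequality for the step length. Our proof needs none of these steps; see Table \ref{tab}.

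\begin{table}[ht]
\caption{Proofs of the $O(1/t^2)$ pointwise rate, once the energy is known to decrease}\label{tab}
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}\hline
 & Zhang, Xia and Li \cite{ZXL} & {\bf This paper}\\ \hline
Auxiliary sequences & five & none\\ \hline
Bound on the iterates & two summations & convexity of a ball\\ \hline
Last step & Cauchy--Schwarz, quadratic inequality & triangle inequality\\ \hline
Matrices (Section \ref{S2}) & $H\succ0$, $G\succ0$, $M$ nonsingular & $H\succeq0$, $G\succeq0$\\ \hline
Constant & unspecified & explicit\\ \hline
\end{tabular}
\end{table}

Several ingredients are borrowed. The energy in Lemma \ref{energy} is that of \cite{ZXL}, and the treatment of its quadratic part goes back to He and Yuan \cite{HY12,HY22}. Testing at a convex combination of the previous iterate and the comparison point is standard for accelerated proximal gradient methods \cite{CD,Tseng}. For the same methods, Jang and Ryu \cite{JR} and Bo\c t, Fadili and Nguyen \cite{BFN} bound the iterates by writing them as convex combinations of a bounded auxiliary sequence. We use this idea as presented by Bauschke and Moursi \cite[Theorem 3.1 and Claim 6 in the proof of Theorem 6.1]{BM}.

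\medskip
\noindent{\bf Contributions.}
\begin{itemize}
\item[1.] We prove both rates of \cite[Theorems 3.4 and 3.5]{ZXL} from the definitions in Section \ref{S3}, without invoking any earlier result. The proof of the gap bound is a shorter form of the original argument. The main simplification is in the pointwise rate, where we read the convergence condition as nonexpansiveness of $I-M$ and combine it with the averaging idea above.
\item[2.] The same proof gives the pointwise rate with an explicit constant and under semidefinite conditions. Section \ref{S4} records the larger parameter ranges that follow for the three algorithms of \cite{ZXL}.
\end{itemize}

\section{He and Yuan's prediction-correction framework}\label{S2}
The framework is specified by three matrices $L$, $Q$ and $M$. We write $v=Lw$, and likewise $\widetilde v^k=L\widetilde w^k$, $\breve v^k=L\breve w^k$ and $v^*=Lw^*$. The iterate $w^k$ enters only through $v^k=Lw^k$, so we take $v^k$ as the state. One iteration of He and Yuan's scheme is
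\[
0\in\partial_w\theta(\widetilde u^k)+F(\widetilde w^k)+L^TQ(\widetilde v^k-v^k),\qquad
v^{k+1}=v^k-M(v^k-\widetilde v^k).
\]
The hypotheses in \cite{ZXL} are that $Q^T+Q\succ0$, that $M$ is nonsingular, and that $H=QM^{-1}$ and $G=Q^T+Q-M^THM$ are symmetric positive definite. They imply the following condition, which is all we shall use.

\begin{framed}
\noindent{\bf[Convergence condition.]} There is a symmetric matrix $H\succeq0$ such that
\begin{equation}\label{CC}\tag{CC}
Q=HM\qquad\text{and}\qquad G:=Q^T+Q-M^THM\succeq0 .
\end{equation}
\end{framed}

Let $\|d\|_H:=(d^THd)^{1/2}$, which is a seminorm. Since $Q=HM$, we have $G=H-(I-M)^TH(I-M)$. Hence $d^TGd\ge0$ can be written in either of the forms
\begin{equation}\label{two}
\tfrac12\|Md\|_H^2\le d^TQd,\qquad\qquad \|(I-M)d\|_H\le\|d\|_H .
\end{equation}
We use the first for the gap and the second for the pointwise rate.

\section{Faster prediction-correction framework}\label{S3}
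The scheme of \cite{ZXL} takes the subgradient of $\theta$ at a running average $\breve w^k$ of the predictors $\widetilde w^k$. It starts from $v^0$, $\breve w^{-1}$ and $\tau^{-1}\in(0,1)$, where superscripts on $\tau$ are indices, and runs for $k=0,1,\dots$.

\begin{framed}
\noindent{\bf[Prediction step.]} Define $\tau^k$ by
\begin{equation}\label{Y}\tag{Y}
(1-\tau^k)/\tau^k=1/\tau^{k-1},
\end{equation}
and choose $\breve w^k$ and $\widetilde w^k$ with
\begin{gather}
0\in\partial_w\theta(\breve u^k)+F(\widetilde w^k)+L^TQ(\widetilde v^k-v^k),\label{FPS}\tag{FPS}\\
\breve w^k=(1-\tau^k)\breve w^{k-1}+\tau^k\widetilde w^k.\label{avg}
\end{gather}
{\bf[Correction step.]} Set
\begin{equation}\label{FCS}\tag{FCS}
v^{k+1}=v^k-M(v^k-\widetilde v^k).
\end{equation}
\end{framed}

In \cite{ZXL}, equation \eqref{avg} is written solved for $\widetilde w^k$. Condition \eqref{Y} says that $1/\tau^k=1/\tau^{k-1}+1$, so
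\begin{equation}\label{tau}
0<\tau^t=\frac1{1/\tau^{-1}+t+1}<\frac1{t+2},\qquad t\ge0.
\end{equation}
The results below apply to any sequence satisfying the boxed relations. The value $\theta(\breve u^k)$ is finite for every $k\ge0$, because \eqref{FPS} provides a subgradient there.

\subsection{$O(1/t)$ non-ergodic convergence rate}

\begin{lemma}\label{energy}
Assume \eqref{CC}. For every $w$, with $v=Lw$, the energy
\[
E^k(w):=\frac1{\tau^k}\,\phi_w(\breve w^k)+\frac12\|v^{k+1}-v\|_H^2,\qquad k\ge0,
\]
is nonincreasing in $k$.
\end{lemma}

\begin{proof}
Let $k\ge1$ and $d:=v^k-\widetilde v^k$. By \eqref{FPS}, the vector $p:=L^TQd+F(w)-F(\widetilde w^k)$ is a subgradient of $\phi_w$ at $\breve w^k$. By \eqref{avg}, the point $z:=(1-\tau^k)\breve w^{k-1}+\tau^kw$ equals $\breve w^k-\tau^k(\widetilde w^k-w)$. Since $\phi_w$ is convex and vanishes at $w$,
\[
\phi_w(\breve w^k)-\tau^k(\widetilde w^k-w)^Tp\ \le\ \phi_w(z)\ \le\ (1-\tau^k)\,\phi_w(\breve w^{k-1}).
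\]
By \eqref{skew}, $(\widetilde w^k-w)^Tp=(\widetilde v^k-v)^TQd=(v^k-v)^THMd-d^TQd$. Divide the display by $\tau^k$, and use \eqref{Y}, the first inequality in \eqref{two}, and $v^{k+1}=v^k-Md$:
\begin{align*}
\frac{\phi_w(\breve w^k)}{\tau^k}-\frac{\phi_w(\breve w^{k-1})}{\tau^{k-1}}
&\le (v^k-v)^THMd-\tfrac12\|Md\|_H^2\\
&=\tfrac12\|v^k-v\|_H^2-\tfrac12\|v^{k+1}-v\|_H^2.\qedhere
\end{align*}
\end{proof}

\begin{theorem}[$O(1/t)$ non-ergodic convergence rate]\label{T1}
Assume \eqref{CC}. For every $w$, with $v=Lw$, and every $t\ge1$,
\[
\theta(\breve u^t)-\theta(u)-(w-\breve w^t)^TF(w)\le
\frac1{1/\tau^{-1}+t+1}\Big\{\frac1{\tau^0}\,\phi_w(\breve w^0)+\frac12\|v^1-v\|_H^2\Big\}.
\]
\end{theorem}

\begin{proof}
We have $\phi_w(\breve w^t)\le\tau^tE^t(w)\le\tau^tE^0(w)$ by Lemma \ref{energy}. Now use \eqref{tau}.
\end{proof}

\begin{remark}
The proof of \cite[Theorem 3.4]{ZXL} reaches the same bound $\tau^tE^0(w)$, but $\tau^t$ is printed there as $1/(\tau^{-1}+t+1)$, with a reciprocal missing. Theorem \ref{T1} implies the printed inequality whenever $E^0(w)\ge0$. When $E^0(w)<0$, the misprint has to be corrected. For instance, take \eqref{P2} with $f(x)=x^2/2$, $g(y)=y^2/2$, $A=0$, $L=Q=M=I_2$, $\tau^{-1}=1/4$ and zero starting points. All iterates vanish. For $w=(1,0)$ and $t=1$, the gap is $-1/2$ and $E^0(w)=-2$, so the printed bound would be $-8/9$.
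\end{remark}

\subsection{$O(1/t^2)$ convergence rate in the pointwise sense}

\begin{theorem}[$O(1/t^2)$ in the pointwise sense]\label{T2}
Assume \eqref{CC}. Put $R:=\sqrt{2E^0(w^*)}$ and $C:=\max\{2R,\ \|M(\breve v^0-v^*)\|_H\}$. Then
\[
\|M(\breve v^t-\breve v^{t-1})\|_H^2\le\frac{4C^2}{(t+2)^2},\qquad t=1,2,\dots.
\]
\end{theorem}

\begin{proof}
Since $\phi_{w^*}\ge0$, Lemma \ref{energy} gives $\|v^k-v^*\|_H\le R$ for all $k\ge1$. By \eqref{FCS} and the second inequality in \eqref{two},
\[
\|M(\widetilde v^k-v^*)\|_H=\|(v^{k+1}-v^*)-(I-M)(v^k-v^*)\|_H\le2R,\qquad k\ge1.
\]
Thus the convex set $\{\xi:\|M(\xi-v^*)\|_H\le C\}$ contains $\breve v^0$ and every $\widetilde v^k$ with $k\ge1$. By \eqref{avg} and induction, it contains every $\breve v^k$ with $k\ge0$. Using \eqref{avg} once more,
\[
\|M(\breve v^t-\breve v^{t-1})\|_H=\tau^t\,\|M(\widetilde v^t-\breve v^{t-1})\|_H\le2C\tau^t\le\frac{2C}{t+2}.\qedhere
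\]
\end{proof}

This completes the proof of both rates.

\begin{remark}
The order in Theorem \ref{T2} cannot be improved under \eqref{CC}. Take \eqref{P2} with $n=m=1$, $f=g=0$ and $A=1$, so that $F(w)=Jw$, where $J$ is the rotation by $\pi/2$. Let $L=Q=I_2$ and $M=2I_2$. Then \eqref{CC} holds with $H=I_2/2$ and $G=0$, and the iteration is $\widetilde v^k=\frac12(I-J)v^k$, $v^{k+1}=-Jv^k$. Hence $\|M\widetilde v^k\|_H=\|v^0\|$ and $\widetilde v^{k+2}=-\widetilde v^k$. It follows that $\breve v^t=\tau^t(\breve v^0/\tau^0+\sum_{k=1}^t\widetilde v^k)\to0$, and therefore $t^2\|M(\breve v^t-\breve v^{t-1})\|_H^2\to\|v^0\|^2$.
\end{remark}

\section{Applications}\label{S4}
The three algorithms of \cite[Section 4]{ZXL} are the instances of \eqref{FPS}--\eqref{FCS} given by the matrices below, which come from \cite{HMY}, \cite{HXY} and \cite{HMXY}, respectively. We verify \eqref{CC} for each of them. Theorems \ref{T1} and \ref{T2} then apply whenever the subproblems have solutions.

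\subsection{Faster algorithm for solving \eqref{P1} with $m=2$}
The algorithm with two dual updates per iteration has $\beta>0$, $L=I$ and
\[
Q=\begin{pmatrix}P&0&0\\0&\beta A_2^TA_2&-rA_2^T\\0&-A_2&\frac1\beta I\end{pmatrix},\qquad
M=\begin{pmatrix}I&0&0\\0&I&0\\0&-s\beta A_2&(r+s)I\end{pmatrix}.
\]

\begin{theorem}
Condition \eqref{CC} holds if $P\succeq0$, $r\le1$, $s\le1$ and $r+s>0$.
\end{theorem}

\begin{proof}
We have $Q=HM$ for
\[
H=\begin{pmatrix}P&0&0\\0&(1-\frac{rs}{r+s})\beta A_2^TA_2&-\frac r{r+s}A_2^T\\0&-\frac r{r+s}A_2&\frac1{(r+s)\beta}I\end{pmatrix}.
\]
For $w=(x_1,x_2,\lambda)$, both quadratic forms are sums of nonnegative terms:
\begin{align*}
w^THw&=x_1^TPx_1+(1-r)\beta\|A_2x_2\|^2+\tfrac1{(r+s)\beta}\|\lambda-r\beta A_2x_2\|^2,\\
w^TGw&=x_1^TPx_1+\tfrac{1-r}\beta\|\lambda\|^2+\tfrac{1-s}\beta\|\lambda-\beta A_2x_2\|^2.\qedhere
\end{align*}
\end{proof}

In \cite{ZXL} it is required that $P\succ0$, $r\in(-1,1)$, $s\in(0,1)$, $r+s>0$, and that $A_2$ have full column rank. The range above also covers the faster versions of ADMM ($P=0$, $r=0$, $s=1$) and of Peaceman--Rachford splitting ($P=0$, $r=s=1$).

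\subsection{Faster algorithm for solving \eqref{P1}}
Let $K$ be the $m\times m$ block matrix with $I_l$ on and below the diagonal and zeros above it. Let $N$ be the column of $m$ blocks $I_l$. The Gauss--Seidel algorithm has $L=\mathrm{Diag}(\sqrt\beta A_1,\dots,\sqrt\beta A_m,I_l/\sqrt\beta)$ and
\[
Q=\begin{pmatrix}K&N\\0&I_l\end{pmatrix},\qquad
M=\begin{pmatrix}\alpha K^{-T}&0\\-\alpha N^TK^{-T}&I_l\end{pmatrix}.
\]

\begin{theorem}
Condition \eqref{CC} holds if $\alpha\in(0,1]$.
\end{theorem}

\begin{proof}
Put $B:=(N^T\ \ I_l)$ and $H:=\mathrm{Diag}(KK^T/\alpha,\,0)+B^TB\succeq0$. Then $HM=Q$ and $M^TQ=\mathrm{Diag}(\alpha I,I_l)$. Since $K+K^T=I+NN^T$, we get $G=\mathrm{Diag}((1-\alpha)I,\,0)+B^TB\succeq0$.
\end{proof}

This adds the value $\alpha=1$ to the range in \cite{ZXL}.

\subsection{Faster algorithm for solving \eqref{P2}}
The algorithm of Chambolle--Pock type has $r,s>0$, $\alpha\in[0,1]$, $L=I$ and
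\[
Q=\begin{pmatrix}rI&A^T\\ \alpha A&sI\end{pmatrix},\qquad
M=\begin{pmatrix}I&0\\-\frac{1-\alpha}sA&I\end{pmatrix}.
\]

\begin{theorem}
Condition \eqref{CC} holds if $rs\ge(1-\alpha+\alpha^2)\rho(A^TA)$, where $\rho$ denotes the spectral radius.
\end{theorem}

\begin{proof}
With $H=QM^{-1}$,
\[
H=\begin{pmatrix}rI+\frac{1-\alpha}sA^TA&A^T\\A&sI\end{pmatrix},\qquad
G=\begin{pmatrix}rI+\frac{\alpha(1-\alpha)}sA^TA&A^T\\A&sI\end{pmatrix}.
\]
The Schur complements of $sI$ are $rI-\frac\alpha sA^TA$ and $rI-\frac{1-\alpha+\alpha^2}sA^TA$. Both are positive semidefinite, by the hypothesis and $\alpha\le1-\alpha+\alpha^2$.
\end{proof}

For $\alpha=1/2$ this allows $rs=0.75\rho(A^TA)$, whereas \cite{ZXL} requires strict inequality.

\section{Conclusions}
Both rates of the faster prediction-correction framework follow from one decreasing energy. Its gap term gives the $O(1/t)$ non-ergodic rate. Its quadratic term and the nonexpansiveness of $I-M$ confine the predictors to a ball, so their running average moves by $O(1/t)$ at step $t$. This is the $O(1/t^2)$ pointwise rate. The argument uses neither positive definiteness nor boundedness of the solution set. It also shows that the pointwise rate is an effect of averaging, so a rate for the KKT residual, which \cite{ZXL} leaves for future work, would need a separate argument.

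\begin{thebibliography}{99}\small

\bibitem{BR} J. Bai and S. Rao, \emph{A new insight on the prediction-correction framework with applications to several first-order methods}, Optimization Online, 2025; accepted in Oper. Res. Lett., 2026.

\bibitem{BM} H. H. Bauschke and W. M. Moursi, \emph{Understanding FISTA's weak convergence: A step-by-step introduction to the 2025 milestone}, arXiv:2601.15398, 2026.

\bibitem{BFN} R. I. Bo\c t, J. Fadili, and D.-K. Nguyen, \emph{The iterates of Nesterov's accelerated algorithm converge in the critical regimes}, arXiv:2510.22715, 2025.

\bibitem{CD} A. Chambolle and C. Dossal, \emph{On the convergence of the iterates of the ``fast iterative shrinkage/thresholding algorithm''}, J. Optim. Theory Appl., 166 (2015), pp.~968--982.

\bibitem{HMXY} B. He, F. Ma, S. Xu, and X. Yuan, \emph{A generalized primal-dual algorithm with improved convergence condition for saddle point problems}, SIAM J. Imaging Sci., 15 (2022); arXiv:2112.00254.

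\bibitem{HMY} B. He, F. Ma, and X. Yuan, \emph{Convergence study on the symmetric version of ADMM with larger step sizes}, SIAM J. Imaging Sci., 9 (2016), pp.~1467--1501.

\bibitem{HXY} B. He, S. Xu, and X. Yuan, \emph{Extensions of ADMM for separable convex optimization problems with linear equality or inequality constraints}, arXiv preprint, 2021.

\bibitem{HY12} B. He and X. Yuan, \emph{On the $O(1/n)$ convergence rate of the Douglas--Rachford alternating direction method}, SIAM J. Numer. Anal., 50 (2012), pp.~700--709.

\bibitem{HY15} B. He and X. Yuan, \emph{On non-ergodic convergence rate of Douglas--Rachford alternating direction method of multipliers}, Numer. Math., 130 (2015), pp.~567--577.

\bibitem{HY22} B. He and X. Yuan, \emph{On construction of splitting contraction algorithms in a prediction-correction framework for separable convex optimization}, arXiv:2204.11522, 2022.

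\bibitem{JR} U. Jang and E. K. Ryu, \emph{Point convergence of Nesterov's accelerated gradient method: An AI-assisted proof}, arXiv:2510.23513, 2025.

\bibitem{LL} H. Li and Z. Lin, \emph{Accelerated alternating direction method of multipliers: An optimal $O(1/K)$ nonergodic analysis}, J. Sci. Comput., 79 (2019); arXiv:1608.06366.

\bibitem{LY} H. Lu and J. Yang, \emph{On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM}, arXiv:2305.02165, 2023.

\bibitem{ST} S. Sabach and M. Teboulle, \emph{Faster Lagrangian-based methods in convex optimization}, SIAM J. Optim., 32 (2022); arXiv:2010.14314.

\bibitem{Tseng} P. Tseng, \emph{Approximation accuracy, gradient methods, and error bound for structured convex optimization}, Math. Program., 125 (2010), pp.~263--295.

\bibitem{ZSPY} B. Zhang, H. Song, X. Pang, and Y. Yang, \emph{A Lagrangian framework with faster ergodic and nonergodic convergence rates for convex optimization}, arXiv:2612.04964, 2026.

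\bibitem{ZXL2} T. Zhang, Y. Xia, and S. Li, \emph{Lagrangian-based methods in convex optimization: prediction-correction frameworks with non-ergodic convergence rates}, arXiv:2304.02459, 2023.

\bibitem{ZXL} T. Zhang, Y. Xia, and S. Li, \emph{Solving separable convex optimization problems: Faster prediction-correction framework}, arXiv:2304.02465, 2023.

\end{thebibliography}
\end{document}
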